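# The Price of Resource Fairness in Offline Nonpreemptive Batched LLM Serving

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much throughput a large language model (LLM) server must give up to satisfy the resource-fairness constraint of Yao and Zhou (2026), under which co-batched requests differ in progress by at most $\alpha$ tokens. We work in their offline model, with known lengths, nonpreemptive service, and time counted in token steps. Let $\gamma$ be $\alpha$ divided by the longest request length. The *price of resource fairness* $\mathrm{PoF}(\gamma)$ is the worst ratio, over all instances and batch sizes $B$, of optimal unconstrained throughput to optimal fair throughput. Their analysis of static batching bounds this ratio by $2-1/B$ for every $\gamma$.

We determine how far a positive budget can improve that bound. The price equals $2-\gamma$ if and only if $\gamma\ge(25-\sqrt{337})/48\approx0.138$, and we compute it exactly for all $\gamma\ge1/9$. The linear law fails for small budgets. As $\gamma\to0$,
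$$2-\mathrm{PoF}(\gamma)=(2\gamma)^{1/(2\gamma)+O(1)}.$$
For infinitely many $B$, no fair scheduler improves on $2-1/B$ at all, even when $\gamma$ is as large as $(1-o(1))\ln\ln B/(2\ln B)$. The constant $1/2$ in this threshold is best possible.

The upper bounds are constructive. An $O(n\log n)$-time algorithm attains the worst-case price for $\gamma\le1/2$. For $\gamma>1/2$, a second algorithm makes any given schedule fair at the cost of a factor of at most $2-\gamma$.

**Keywords:** scheduling, price of fairness, LLM serving, worst-case analysis

## 1 Introduction

LLM servers keep their batches full by admitting a new request whenever a running one finishes (Yu et al. 2022). A fresh request may then share a step with one that has a much larger key–value cache. Yao and Zhou (2026) control this mismatch by limiting the progress gap within a batch to a budget $\alpha$. Setting $\alpha=0$ forces static batching, while a budget equal to the longest request length $o_1$ imposes no restriction.

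An operator who chooses $\alpha$ needs to know what the choice costs. Yao and Zhou ask how much throughput survives a given budget. Their competitive ratios compare an algorithm with the best *fair* schedule, so they do not measure the loss caused by the constraint itself. One of their results does bound that loss. The proof of their Theorem 1 shows that the static policy Longest Job First (LJF) retains a fraction $B/(2B-1)$ of the optimal *unconstrained* throughput. To our knowledge, this is the only previous bound on the loss, and it makes no use of $\alpha$. We ask how far any scheduler can improve it by using the budget.

**Two sources of loss.** A long request blocks admissions once it has run for $\alpha$ steps. This alone gives a price of $2-\gamma$, where $\gamma=\alpha/o_1$. The second source is arithmetic. When all requests are longer than $2\alpha$, no fair schedule beats static batching, yet the lengths may fit together perfectly once fairness is dropped. We prove that one of these two effects always determines the worst case, and we locate the budget at which they trade places.

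### 1.1 Main Contributions

All results concern the offline nonpreemptive model of Section 2.

**The price as a function of the budget.** Theorem 5 shows that, with $\gamma^*=(25-\sqrt{337})/48$ and the worst case taken over all batch sizes,
$$
\mathrm{PoF}(\gamma)=
\begin{cases}
\dfrac{47}{24}, & \tfrac19\le\gamma\le\tfrac18,\\[6pt]
\dfrac{23}{24}+\dfrac1{8\gamma}, & \tfrac18\le\gamma\le\gamma^*,\\[6pt]
2-\gamma, & \gamma^*\le\gamma\le1.
\end{cases}
\tag{1}
$$
For example, three quarters of the unconstrained throughput can be guaranteed for every $B$ exactly when $\gamma\ge2/3$. The lower bounds apply to every fair schedule, regardless of the time spent computing it.

**Small budgets give almost no worst-case improvement.** Theorem 4 constructs instances in which all lengths lie within a factor $q+2$ of each other and static batching loses a factor $2-\Theta(q^{-q})$. A determinant bound shows that these instances are nearly extremal. Together they determine $2-\mathrm{PoF}(\gamma)$ up to a factor polynomial in $1/\gamma$. Corollary 1 derives the threshold $\gamma\sim\ln\ln B/(2\ln B)$ for batch size $B$. We do not determine the exact price below $\gamma=1/9$.

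**Algorithms that attain the price.** Section 3 gives one algorithm for each of the ranges $\gamma\le1/2$ and $\gamma>1/2$. The first runs in $O(n\log n)$ time. The second starts from an unconstrained schedule, and it attains the price within a factor $1+\varepsilon$ in polynomial time for any fixed $\varepsilon>0$.

### 1.2 Other Related Works

**LLM serving and fairness.** The model, LJF, and the parameter $\gamma$ are due to Yao and Zhou (2026). Other theoretical work on LLM scheduling concentrates on memory limits (Jaillet et al. 2025, Feng et al. 2026), and Sheng et al. (2024) study fairness across clients. We follow Bertsimas et al. (2011) and Caragiannis et al. (2012) in measuring a fairness requirement against the unconstrained optimum.

**Scheduling and packing.** With $\alpha=0$ the server is a bounded batching machine, for which LJF is classically known to be optimal (see Brucker et al. 1998). Without fairness, the problem is makespan minimization on identical machines, and our volume arguments are in the style of Graham (1969). Achugbue and Chin (1981) analyze list schedules for jobs of similar length. Letsios et al. (2019) study another restriction on start times, a cap on simultaneous starts.

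Section 4 uses the configuration linear program of Gilmore and Gomory (1961) and the standard Hadamard bound on basic solutions. Lengths that sum to just below a capacity are usually built from Sylvester's sequence (see Jansen and Klein 2016). Those lengths shrink doubly exponentially, whereas we need lengths of comparable size. Our construction is closer in spirit to the ill-conditioned integer systems of Alon and Vu (1997) and Berndt et al. (2020).

## 2 Model

An instance $\mathcal I$ has a batch size $B$ and $n$ requests with positive integer lengths $o_1\ge\dots\ge o_n$. All requests are known and available at time $0$. A schedule gives request $i$ an integer start time $s_i\ge0$, and the request is active during $[s_i,s_i+o_i)$. Service is thus nonpreemptive, as in the integer program that defines the optimum in Yao and Zhou (2026).

At most $B$ requests may be active at once. Equivalently, requests are assigned to $B$ *slots*, each of which serves one request at a time. The *load* of a slot is the total length assigned to it.

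**Fairness.** An active request has progress $t-s_i$ at time $t$. A schedule is therefore *$\alpha$-fair* if any two overlapping requests start at most $\alpha$ apart. Equivalently, no request starts inside the open *blocking interval* $(s_i+\alpha,\ s_i+o_i)$ of another. A request is *long* if $o_i>\alpha$ and *short* otherwise. Short requests have empty blocking intervals.

**Performance metric.** Let $T_\alpha(\mathcal I)$ be the minimum makespan of an $\alpha$-fair schedule, and let $T_\infty(\mathcal I)$ be the minimum without fairness. Throughput is total length divided by makespan. For $\gamma\in(0,1]$, define
$$
\mathrm{PoF}_B(\gamma)=\sup\left\{\frac{T_\alpha(\mathcal I)}{T_\infty(\mathcal I)}:\ \mathcal I\text{ has batch size }B,\ \alpha\in\mathbb Z,\ \alpha\ge\gamma o_1\right\},
\qquad
\mathrm{PoF}(\gamma)=\sup_B\mathrm{PoF}_B(\gamma).
$$

**Lemma 1 (Rounding).** *Let $\alpha$ be an integer. Rounding down the start times of an $\alpha$-fair schedule with real start times preserves feasibility and fairness, and does not increase the makespan.*

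*Proof.* If $s_i+o_i\le s_j$, then $\lfloor s_i\rfloor+o_i\le\lfloor s_j\rfloor$, so no new overlaps arise. If $|s_i-s_j|\le\alpha$, then $|\lfloor s_i\rfloor-\lfloor s_j\rfloor|\le\alpha$. ∎

For upper bounds we may therefore use real start times and the real budget $\gamma o_1$, and we may rescale time.

**Static batching.** Write
$$A=\frac1B\sum_i o_i,\qquad K=\left\lfloor\frac{n-1}{B}\right\rfloor,\qquad x_k=o_{kB+1}\quad(1\le k\le K),\qquad X=\sum_{k=1}^Kx_k,$$
and set $x_k=0$ for $k>K$. For $0\le k\le K$, *batch $k$* consists of the requests with indices in $\{kB+1,\dots,(k+1)B\}$. LJF starts the members of a batch together and waits for all of them to finish. It is fair for every $\alpha$, and its makespan is $T_{\rm LJF}=o_1+X$.

For $1\le k\le K$, let *class $k$* consist of the $B$ requests $(k-1)B+2,\dots,kB+1$. Each has length at least $x_k$. Also, in any schedule some slot serves $k+1$ of the first $kB+1$ requests. Hence
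$$X\le A-\frac{o_1}{B},\qquad T_\infty\ge\max\{o_1,\ A,\ (k+1)x_k\}\quad\text{for all }k\ge1. \tag{2}$$
These inequalities give the known bound $\mathrm{PoF}_B(\gamma)\le2-1/B$.

**Lemma 2 (Rigid instances).** *If $o_n>2\alpha$, then $T_\alpha=T_{\rm LJF}$. Consequently, every instance with $o_n>2\gamma o_1$ satisfies $\mathrm{PoF}_B(\gamma)\ge T_{\rm LJF}/T_\infty$.*

*Proof.* Suppose that in a fair schedule $i$ overlaps $j$ and $j$ overlaps $l$. Then $|s_i-s_l|\le2\alpha<\min\{o_i,o_l\}$, so $i$ overlaps $l$. Overlap is thus an equivalence relation and splits the requests into groups.

All members of a group are active at the latest of their start times, so a group has at most $B$ members. The first $kB+1$ requests therefore meet at least $k+1$ groups, and the $(k+1)$st largest group maximum is at least $x_k$. Different groups are disjoint in time, so the makespan is at least $o_1+X$.

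For the second claim, multiply all lengths by a large integer $N$ and take $\alpha=\lceil\gamma No_1\rceil$. Then $No_n>2\alpha$, and $T_{\rm LJF}/T_\infty$ is unchanged. ∎

### 2.1 Examples of Costly Fairness

**Example 1 (One blocking request).** Take one request of length $L$ and $(B-1)L$ requests of length $1$. Then $T_\infty=L$. In a fair schedule, at most $(B-1)(\alpha+1)$ unit requests overlap the request of length $L$. Hence
$$T_\alpha\ge L+(1-1/B)(L-\alpha-1).$$
Taking $\alpha=\lceil\gamma L\rceil$ and letting $L,B\to\infty$ gives $\mathrm{PoF}(\gamma)\ge2-\gamma$.

**Example 2 (A perfect packing).** Let $B=24$. Take 24 requests of each of the lengths $9$, $8$ and $6$, and one request of rational length $L\in[9,24]$. (Scaling makes all lengths integral.) Without fairness, use the following assignment.

| Number of slots | Lengths on each slot |
|---|---|
| 12 | $9,9,6$ |
| 8 | $8,8,8$ |
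| 3 | $6,6,6,6$ |
| 1 | $L$ |

Thus $T_\infty\le24$, while $T_{\rm LJF}=L+23$. Lemma 2 applies whenever $L<3/\gamma$. For $\gamma<1/3$ we obtain
$$\mathrm{PoF}(\gamma)\ \ge\ g(\gamma):=\frac{23}{24}+\min\Big\{1,\frac1{8\gamma}\Big\}. \tag{3}$$

## 3 Fair Scheduling Algorithms

Example 1 suggests placing the longest request at the end, where it blocks as little as possible. Both algorithms do so. The first packs the remaining work by volume. The second keeps most of a given slot assignment.

### 3.1 Longest Batch Last (for $\gamma\le1/2$)

If $n\le B$, a single batch is optimal, so assume $n>B$. Request $j\le B$ will run last on slot $j$, and we call it the *closer* of that slot. Let $h$ be the number of indices $k\ge1$ with $x_k>\alpha$. Define
$$R=x_1+\dots+x_h,\qquad \sigma=A-R,\qquad H=\max\{o_1,\ A+x_1,\ A+o_1-\alpha\}.$$
By (2), $\sigma>0$.

> **Algorithm 1: Longest Batch Last**
>
> **Case 1: $h=0$ or $\sigma\ge\alpha$.**
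> 1. Run batches $1,\dots,h$ statically during $[0,R)$.
> 2. Start closer $j$ at $D_j=\min\{A,\ H-o_j\}$.
> 3. Call the remaining requests *fillers*. Beginning at time $R$, append each filler to the slot $j$ with the most free time before $D_j$.
>
> **Case 2: $h\ge1$ and $\sigma<\alpha$.**
> 1. Let $S=R-x_h$. Run batches $1,\dots,h-1$ statically during $[0,S)$.
> 2. Set $w_j=\sigma+x_1-o_j$ for $j\le B$. Call slot $j$ *open* if $w_j>0$.
> 3. Let $u$ be the number of long requests in batch $h$. Start them at time $S$ on $u$ open slots.
> 4. Call the requests with index above $hB+u$ *fillers*. Beginning at time $S$, append each filler to one of the other open slots $j$ whose current filler load is below $w_j$.
> 5. Start the closer of each open slot $j$ at $\max\{R,\ S+\alpha+w_j\}$. Start all other closers at $\tau$, where $\tau=\min\{A-\alpha,\ S+\alpha\}$ if $x_h\le2\alpha$, and $\tau=R$ otherwise.

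**Theorem 1.** *Let $\mathcal I^+$ consist of the requests longer than $2\alpha$, and set $T_{\rm LJF}(\emptyset)=0$. In $O(n\log n)$ time, Algorithm 1 returns an $\alpha$-fair schedule with makespan at most $\max\{H,\ T_{\rm LJF}(\mathcal I^+)\}$.*

*Proof.* Sorting and a heap give the running time. All fillers are short in both cases.

*Case 1.* The definition of $H$ gives $\max\{0,A-\alpha\}\le D_j\le A$. Hence $D_j\ge R$. Since $o_j\ge x_1$ for $j\le B$, we also have
$$o_j+D_j=\min\{A+o_j,\ H\}\ge A+x_1.$$

Suppose that a filler of length $z$ fits before no $D_j$. Let $F_j$ be the filler load of slot $j$ at that moment, so that $F_j>D_j-R-z$ for every $j$. Because a filler exists, batches $1,\dots,h$ are full, and batch $k$ has total length at least $Bx_{k+1}$. Moreover, $z\le x_{h+1}$. Therefore
$$
\begin{aligned}
BA&\ \ge\ \sum_{j\le B}o_j+B(R-x_1+x_{h+1})+\sum_jF_j\\
&\ >\ \sum_{j\le B}(o_j+D_j)-Bx_1+B(x_{h+1}-z)\ \ge\ BA,
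\end{aligned}
$$
a contradiction. So all fillers fit, and the makespan is at most $H$.

No request starts in the interior of a static batch. Every closer starts at or after $A-\alpha$, and no request starts after $A$. Thus no blocking interval contains a start time.

*Case 2.* Let $V$ be the total length of the fillers. The requests split into the closers, classes $2,\dots,h$, the fillers, and $u$ further long requests. These last are request $B+1$ and requests $hB+2,\dots,hB+u$. Hence
$$BA>\sum_{j\le B}o_j+B(R-x_1)+u\alpha+V,$$
which rearranges to
$$\sum_{j\le B}w_j>u\alpha+V. \tag{4}$$
Each $w_j$ is at most $\sigma<\alpha$. By (4), more than $u$ slots are open, and the open slots not used in Step 3 have $\sum w_j>V$. Steps 3 and 4 can therefore be carried out.

A filler on slot $j$ starts before $S+w_j$ and ends before $S+w_j+\alpha$. The requests of Step 3 end by $R$. Slots that are not open are free from time $S$, and $\tau\ge S$ because $A-\alpha>R-\alpha>S$. So every closer finds its slot free.

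Since $S+\alpha<R$, the closer of an open slot starts by $R+w_j\le A$. It ends by $R+w_j+o_j=A+x_1$. Any other closer ends by $A-\alpha+o_1$ if $x_h\le2\alpha$. If $x_h>2\alpha$, it ends by $R+o_1=T_{\rm LJF}(\mathcal I^+)$. This proves the makespan bound.

It remains to check fairness. Batches $1,\dots,h-1$ run alone. The requests of Step 3 have blocking intervals inside $(S+\alpha,R)$, and every start time is either at most $S+\alpha$ or at least $R$. All closers start at or after $\tau$, so it suffices to show that nothing starts after $\tau+\alpha$.

- If $x_h>2\alpha$, every start time is at most $A<R+\alpha=\tau+\alpha$.
- If $x_h\le2\alpha$, then $R\le S+2\alpha$ and $S+\alpha+w_j<S+2\alpha$. So every start time is at most $\min\{A,S+2\alpha\}=\tau+\alpha$. ∎

### 3.2 Backward Alignment (for $\gamma>1/2$)

The term $A+x_1$ in Theorem 1 can equal $\tfrac32T_\infty$, which exceeds the target when $\gamma>1/2$. In this range we repair an unconstrained schedule.

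**Theorem 2.** *Let $1/2<\gamma\le1$ and $\alpha=\gamma o_1$. From any slot assignment with maximum load $T$, one can compute in polynomial time an $\alpha$-fair schedule with makespan at most $(2-\gamma)T$.*

*Proof.* Scale so that $o_1=1$, and put $d=1-\gamma<1/2$. Then $T\ge1$, and the target is $T+Td$. If $d=0$, every schedule is fair. If $Td\ge1$, then LJF suffices, because $T_{\rm LJF}\le A+1$. So assume $0<Td<1$.

We measure time *backward* from the end of the schedule. A request of length $p$ placed at $c\ge0$ occupies the interval from $c$ to $c+p$. Its *head* $c+p$ corresponds to its start time, and its blocking interval becomes $(c,\ c+p-\gamma)$. We will reserve open *zones* that contain every blocking interval and no head. This makes the schedule fair, and the makespan is the largest head.

*Step 1: the zones.* Write $T=m+f$ with $m=\lfloor T\rfloor\ge1$. Define $Z_k=(b_k,b_k+e_k)$ by
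$$
\begin{array}{lll}
b_k=k-1, & e_k=d, & 1\le k\le m,\\[3pt]
b_{m+1}=m, & e_{m+1}=\big(\tfrac{T}{m+1}-\gamma\big)^+,\\[3pt]
b_{m+2}=m+\tfrac{T-\gamma}{m+1},\quad & e_{m+2}=\big(\tfrac{T}{m+2}-\gamma\big)^+ .
\end{array}
$$
Every zone has length at most $d<\gamma$. If $Z_{m+2}$ is nonempty, then $b_{m+2}-b_{m+1}>\gamma$. So the nonempty zones are disjoint and appear in index order.

From $(m+1)d\le Td+d<3/2$ we get $\frac1{m+1}>\frac{2d}3$ and $\frac{\gamma}{m+1}>\frac d3$. Hence
$$e_{m+1}=\Big(d-\frac{1-f}{m+1}\Big)^+\le fd+\frac{(1-f)d}{3}.$$
Next,
$$T-(m+2)\gamma=Td-(2-f)\gamma<1-(2-f)\gamma=fd-(1-f)(2\gamma-1)\le fd,$$
so $e_{m+2}\le fd/3$. With $E=\sum_ke_k$, these estimates give
$$E\le Td+\frac d3,\qquad e_{m+1}\le fd+\frac{\gamma}{m+1},\qquad e_{m+2}\le\min\Big\{fd,\ \frac{\gamma}{m+1}\Big\}. \tag{5}$$
Finally, $(m+3)\gamma>T\gamma+1>T$. A slot of load at most $T$ therefore holds at most $m+2$ long requests.

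*Step 2: rebalancing.* Call a slot *fine* if all its requests are shorter than $d/3$. Empty slots are fine. While there is a fine slot and a slot with at least two long requests, make the following exchange. Move one of those long requests, of length $p$, to the fine slot. In return, move an inclusion-maximal set of the fine slot's original requests with total length at most $p$.

The donor keeps a long request, and its load does not increase. The recipient either gives up all its original requests or gives up more than $p-d/3$. It ends with exactly one long request and load at most $T+d/3$, and it takes part in no further exchange. The process therefore stops after at most $B$ exchanges.

Suppose that every slot now has at most one long request. In this case use only the zone $Z_1$. On each slot, place the requests consecutively from $0$ in nonincreasing order of length. If a head would fall in $Z_1$, shift that request until its head is at $d$. A slot with a long request has no idle time and spans at most $T+d/3$. Any other slot spans at most $T+d$. Both are at most $T+Td$, as required. We may therefore assume that no slot is fine.

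*Step 3: placement.* Consider one slot, with lengths $p_1\ge p_2\ge\cdots$, of which the first $\nu$ are long. Place its $k$th request at the smallest $c_k\ge0$ such that

- $c_k$ is at least the previous head,
- $c_k\ge b_k$ if $k\le\nu$, and
- the head $c_k+p_k$ lies in no zone.

We claim that the blocking interval of the $k$th long request lies in $Z_k$.

For $k\le m$, induction gives $c_k=k-1$. Indeed, the head then lies in $(k-1+\gamma,\ k]$, which meets no zone. The claim follows from $p_k\le1$.

For $k=m+1$, the slot has at least two long requests, so its load is at most $T$ and $p_{m+1}\le T/(m+1)$. The tentative head $m+p_{m+1}$ can lie only in $Z_{m+2}$. If it does, it moves to $b_{m+2}+e_{m+2}$, which is at most $m+T/(m+1)$ by (5). In either case $c_{m+1}\ge m$ and the head is at most $m+T/(m+1)$, which proves the claim.

For $k=m+2$, we have $p_{m+2}>\gamma$, and so $p_{m+1}<(T-\gamma)/(m+1)$. The previous head is then $m+p_{m+1}<b_{m+2}$. Thus $c_{m+2}=b_{m+2}$, and the new head lies beyond all zones. The claim follows from $p_{m+2}\le T/(m+2)$.

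*Step 4: idle time.* Idle time arises when a long request waits for $b_k$, or when a head is pushed out of a zone. Heads increase, so $Z_k$ pushes at most one head per slot, by at most $e_k$. We apply (5) in four cases.

- If $\nu=0$, then $p_1\ge d/3$, so $Z_1$ causes idle time at most $2d/3$. The total is at most $E-d/3\le Td$.
- If $1\le\nu\le m$, there are $\nu-1$ waits, each shorter than $d$. Only zones with index above $\nu$ can push a head. The total is at most $E-d\le Td-2d/3$.
- If $\nu=m+1$, there are $m$ waits shorter than $d$ and at most one push, by $Z_{m+2}$. The total is at most $md+e_{m+2}\le Td$.
- If $\nu=m+2$, there are no pushes. The first $m$ waits are shorter than $d$. The last wait is $\frac{T-\gamma}{m+1}-p_{m+1}<e_{m+1}-\frac{\gamma}{m+1}\le fd$. The total is at most $Td$.

The load of the slot is at most $T$, except that it may reach $T+d/3$ when $\nu=1$. In every case, load plus idle time is at most $T+Td$. ∎

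**Remark 1.** For each fixed $\varepsilon>0$, an assignment with maximum load at most $(1+\varepsilon)T_\infty$ can be found in polynomial time (Hochbaum and Shmoys 1987). Theorem 2 then yields a fair schedule with makespan at most $(1+\varepsilon)(2-\gamma)T_\infty$.

**Remark 2 (Relation to ISJL).** The Insert-Short-Jobs-with-Limit (ISJL) policy, as printed in Algorithm 3 of Yao and Zhou (2026), does not attain this bound. Take $B\ge2$ requests of length $\alpha+2$ and $\alpha$ requests of length $1$, where $B$ divides $\alpha$. Every packing budget of ISJL equals $\alpha$, so its packing loop puts all unit requests on slot $B$. Either that slot also serves a long request, or some other slot serves two. The makespan is thus at least $2\alpha+2$.

Static batching finishes in $\alpha+2+\alpha/B$ steps. As $\alpha\to\infty$, ISJL therefore obtains at most a fraction $(B+1)/(2B)$ of the optimal fair throughput. For $B\ge3$, this is below the $3/4$ stated in their Theorem 3. None of our proofs relies on that theorem.

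## 4 The Price of Fairness as a Function of $\gamma$

We first show that Example 1 and the rigid instances of Lemma 2 account for the entire worst case. For $\gamma<1/2$, let $\Lambda(\gamma)$ be the supremum of $T_{\rm LJF}/T_\infty$ over all batch sizes and all instances with $o_n>2\gamma o_1$. For $\gamma\ge1/2$ there are no such instances, and we set $\Lambda(\gamma)=1$.

**Theorem 3 (Reduction to rigid instances).** *For every $\gamma\in(0,1]$,*
$$\mathrm{PoF}(\gamma)=\max\{2-\gamma,\ \Lambda(\gamma)\}.$$
*If $\gamma\le1/2$, Algorithm 1 with budget $\gamma o_1$ has makespan at most $\mathrm{PoF}(\gamma)\,T_\infty$.*

*Proof.* Example 1 and Lemma 2 give the lower bound. For $\gamma>1/2$, Theorem 2 gives the upper bound. For $\gamma\le1/2$, inequality (2) gives
$$H\le\max\{1,\ \tfrac32,\ 2-\gamma\}\,T_\infty(\mathcal I)=(2-\gamma)T_\infty(\mathcal I).$$
If $\mathcal I^+$ is nonempty, it contains request $1$. Hence $T_{\rm LJF}(\mathcal I^+)\le\Lambda(\gamma)T_\infty(\mathcal I^+)\le\Lambda(\gamma)T_\infty(\mathcal I)$. Now apply Theorem 1. ∎

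### 4.1 Adversarial Instances

In Example 2, the lengths $9,8,6$ sum to one less than the capacity $24$, and other combinations of them fill it exactly. We reproduce this with many nearly equal lengths and a far larger capacity.

**Theorem 4.** *Let $q\ge4$ be even, and let $C=C_q=q^2(q-1)^{q-2}$. For every $B\ge C$, there is an instance with batch size $B$ such that*
$$o_1=T_\infty=C,\qquad o_n=\frac{q-1}{q^2}\,C,\qquad T_{\rm LJF}=2C-1 .$$
*Hence $\mathrm{PoF}_B(\gamma)\ge2-1/C_q$ whenever $B\ge C_q$ and $\gamma<(q-1)/(2q^2)$.*

*Proof.* *The lengths.* Define the integers
$$z_1=\frac Cq,\qquad z_2=\frac{(q-1)C}{q^2},\qquad y_i=\frac Cq\left(1-\Big(\frac{-1}{q-1}\Big)^{i}\right)\quad(0\le i\le q-2).$$
Then $y_0=0$, and direct substitution gives
$$qz_1=C,\qquad qz_2+z_1=C,\qquad (q-1)y_i+y_{i-1}=C\quad(1\le i\le q-2). \tag{6}$$
For $i\ge1$ we have $y_i\ge\frac Cq\big(1-(q-1)^{-2}\big)\ge z_2$.

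Let $Y=y_1+\dots+y_{q-2}$. Summing the last equation of (6) over $i$ gives $qY=(q-2)C+y_{q-2}$. Since $q$ is even, $y_{q-2}=C/q-q$. Therefore
$$Y+z_1+z_2=\Big(\frac{(q-2)C}{q}+\frac C{q^2}-1\Big)+\Big(\frac{2C}q-\frac C{q^2}\Big)=C-1. \tag{7}$$

The instance has one request of length $C$ and $B$ requests of each of the $q$ lengths $z_1,z_2,y_1,\dots,y_{q-2}$. Each of these lengths occurs once among $x_1,\dots,x_q$. By (7), $T_{\rm LJF}=2C-1$.

*The packing.* Fill slots as follows. The lengths themselves serve as the multiplicities.

| Number of slots | Requests on each slot |
|---|---|
| $z_2$ | $q$ of length $z_1$ |
| $z_1$ | $q$ of length $z_2$ and one of length $z_1$ |
| $y_{q-1-i}$, for $1\le i\le q-2$ | $q-1$ of length $y_i$ and, if $i\ge2$, one of length $y_{i-1}$ |

By (6), each of these slots has load $C$. By (7), there are $C-1$ of them. Each length is used exactly $C$ times, again by (6):

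- $z_1$ is used $qz_2+z_1=C$ times;
- $z_2$ is used $qz_1=C$ times;
- $y_i$ is used $(q-1)y_{q-1-i}+y_{q-2-i}=C$ times.

One more slot takes the request of length $C$. Each of the remaining $B-C$ slots takes one request of each of the $q$ lengths and has load $C-1$. Thus $T_\infty=C$, and Lemma 2 gives the last assertion. ∎

For $q=4$, the capacity is $144$ and the lengths are $36,27,48,32$. So with $B=144$ and any $\gamma<3/32$, no fair scheduler has a better worst-case guarantee than LJF against the unconstrained optimum.

### 4.2 Upper Bounds for Rigid Instances

Inequality (2) shows that $X<T_\infty$, but the margin it gives vanishes as $B$ grows. The next lemma gives a margin that does not depend on $B$.

**Lemma 3.** *Suppose that $K\ge1$ and that some assignment has maximum load $T$ and at most $M$ requests per slot. Then $M\ge K+1$ and $X\le(1-M^{-K})\,T$.*

*Proof.* The first claim holds because $n\ge KB+1$. Call $v\in\mathbb Z_{\ge0}^K$ a *pattern* if $\sum_kv_k\le M$ and $\sum_kv_kx_k\le T$. Consider the linear program over patterns
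$$\lambda^*=\min\Big\{\sum_v\lambda_v:\ \sum_v\lambda_vv=\mathbf 1,\ \lambda\ge0\Big\}.$$

Fix $k$, and count request $1$ as an extra member of class $k$. The class counts on each slot form a pattern. These $B$ patterns sum to $B\mathbf 1$ plus the $k$th unit vector. Doing this for every $k$ gives $KB$ patterns that sum to $(KB+1)\mathbf 1$. Hence $\lambda^*\le KB/(KB+1)<1$.

Unit vectors are patterns, so the constraint matrix has rank $K$. Let $P$ be an optimal basis matrix. By Cramer's rule, $\lambda^*$ is an integer multiple of $1/|\det P|$. Each column of $P$ has Euclidean norm at most $M$, so $|\det P|\le M^K$ by Hadamard's inequality. Thus $\lambda^*\le1-M^{-K}$. Finally, an optimal solution satisfies
$$X=\sum_v\lambda_v\sum_kv_kx_k\le\lambda^*T.\qquad∎$$

When $\gamma\ge1/9$, only assignments with at most four requests per slot matter, and we can be exact.

**Lemma 4.** *For $1/9\le\gamma<1/2$, we have $\Lambda(\gamma)\le\max\{2-\gamma,\ g(\gamma)\}$, with $g$ as in (3).*

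*Proof.* Scale so that $o_1=1$ and all lengths exceed $2\gamma$. Write $T=T_\infty\ge1$ and $\rho=(1+X)/T$.

If $T\ge10\gamma$, then $\rho\le1+1/(10\gamma)$. For $1/8\le\gamma<1/2$, this is at most $2-\gamma$ because $10\gamma(1-\gamma)>1$. For $1/9\le\gamma<1/8$, it is at most $19/10<47/24$.

Now let $T<10\gamma$. Every length exceeds $T/5$, so an optimal assignment has at most four requests per slot, and $K\le3$. Recall from (2) that $x_k\le T/(k+1)$.

*Case $K\le1$.* Here $\rho\le3/2\le2-\gamma$.

*Case $K=2$.* Here $T\ge3x_2>6\gamma$, so $\rho\le\frac56+\min\{1,\frac1{6\gamma}\}$. For $\gamma\le1/6$, this equals $11/6\le2-\gamma$. For $\gamma>1/6$, it is at most $2-\gamma$ because $(6\gamma-1)(1-\gamma)\ge0$.

*Case $K=3$.* Here $T\ge4x_3>8\gamma$, so it suffices to prove $X\le\frac{23}{24}T$. Give weight $2$ to the first $B+1$ requests and weight $1$ to the next $2B$. The total weight is $4B+2$, so some slot has weight at least $5$. That slot has at most four requests. It therefore holds either two requests of weight $2$ and a third weighted request, or one request of weight $2$ and three of weight $1$.

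In the first case, $2x_1+x_3\le T$, and
$$X=\frac{2x_1+x_3}{2}+x_2+\frac{x_3}{2}\le\Big(\frac12+\frac13+\frac18\Big)T=\frac{23}{24}T .$$
In the second case, $x_1+3x_3\le T$, and
$$X\le T+x_2-2x_3<\Big(1+\frac13-\frac25\Big)T<\frac{23}{24}T.\qquad∎$$

### 4.3 The Curve and Its Dependence on the Batch Size

**Theorem 5 (Price of resource fairness).** *In the offline nonpreemptive model, with the worst case taken over all batch sizes, the following hold.*

1. *For $1/9\le\gamma\le1$, $\mathrm{PoF}(\gamma)$ is given by (1).*
2. *For $0<\gamma\le1/12$ and $r=1/(2\gamma)$,*
$$(r+1)^{-r}\ \le\ 2-\mathrm{PoF}(\gamma)\ \le\ (r-5)^{-(r-4)}.$$
*In particular, $2-\mathrm{PoF}(\gamma)=(2\gamma)^{1/(2\gamma)+O(1)}$ as $\gamma\to0$.*
3. *For $\gamma\in(0,1]$, $\mathrm{PoF}(\gamma)=2-\gamma$ if and only if $\gamma\ge\gamma^*$.*

*Proof.* *Part 1.* For $\gamma\ge1/2$, Theorem 3 gives $2-\gamma$. For $1/9\le\gamma<1/2$, Theorem 3 and Lemma 4 give $\mathrm{PoF}(\gamma)\le\max\{2-\gamma,g(\gamma)\}$.

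On $[1/9,1/8]$, the larger term is $g=47/24$. On $[1/8,1/2)$, the inequality $g(\gamma)>2-\gamma$ is equivalent to $24\gamma^2-25\gamma+3>0$, that is, to $\gamma<\gamma^*$. Since $\gamma^*<1/3$, Examples 1 and 2 supply the matching lower bounds.

*Part 2, right inequality.* Let $q$ be the largest even integer with $q\le r-2$. Then $q\ge4$, $q>r-4$, and $q^2/(q-1)<q+2\le r$. Theorem 4 applies and gives
$$2-\mathrm{PoF}(\gamma)\le1/C_q\le(q-1)^{-q}\le(r-5)^{-(r-4)}.$$

*Part 2, left inequality.* Since $\gamma=1/(2r)\ge(r+1)^{-r}$, Theorem 3 reduces the claim to $\Lambda(\gamma)\le2-(r+1)^{-r}$. Take an instance scaled so that $o_1=1$, with all lengths above $1/r$, and put $T=T_\infty$. If $K=0$, its ratio is $1$. If $T\ge1+1/r$, then
$$\frac{1+X}{T}\le\frac1T+1\le2-\frac1{r+1}.$$
Otherwise, let $M$ be the largest number of requests on a slot in an optimal assignment. Then $M<rT<r+1$. Lemma 3 gives $K\le M-1<r$ and
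$$\frac{1+X}{T}\le2-M^{-K}\le2-(r+1)^{-r}.$$

*Part 3.* Part 1 covers $\gamma\ge1/9$. For $1/24<\gamma<1/9$, inequality (3) gives $\mathrm{PoF}(\gamma)\ge47/24>2-\gamma$. For $\gamma\le1/24$, we have $r\ge12$ and $(r-5)^{r-4}>2r$, so Part 2 gives $\mathrm{PoF}(\gamma)>2-\gamma$. ∎

Example 1 alone would suggest that the bound $2-1/B$ starts to improve once $\gamma$ exceeds about $1/B$. The budget that is actually needed is much larger.

**Corollary 1 (Finite batch size).**

1. *If $B=C_q$ for an even $q\ge4$, then $\mathrm{PoF}_B(\gamma)=2-1/B$ for all $\gamma<(q-1)/(2q^2)$. As $q\to\infty$, this threshold is $(1+o(1))\frac{\ln\ln B}{2\ln B}$.*
2. *Fix $c>0$ and let $\gamma_B=c\,\frac{\ln\ln B}{2\ln B}$. As $B\to\infty$,*
$$2-\mathrm{PoF}_B(\gamma_B)=B^{-\min\{1,\,1/c\}+o(1)}.$$

*Proof.* Part 1 follows from Theorem 4, the upper bound $2-1/B$, and $\ln C_q\sim q\ln q$.

For Part 2, let $r=1/(2\gamma_B)$, so that $r\ln r\sim(\ln B)/c$. By (2) and Theorem 5,
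$$2-\mathrm{PoF}_B(\gamma_B)\ge\max\{1/B,\ (r+1)^{-r}\}=B^{-\min\{1,1/c\}+o(1)}.$$
Conversely, let $q$ be the largest even integer with $q\le r-2$ and $C_q\le B$. Then $q\to\infty$, and Theorem 4 gives $2-\mathrm{PoF}_B(\gamma_B)\le1/C_q$. By maximality, either $q>r-4$ or $C_{q+2}>B$. Since $\ln C_q\sim q\ln q\sim\ln C_{q+2}$, both cases give $\ln C_q\ge(\min\{1,1/c\}-o(1))\ln B$. ∎

For $c>1$, Part 2 shows that $\mathrm{PoF}_B(\gamma_B)<2-1/B$ for all large $B$. The threshold in Part 1 is therefore asymptotically best possible.

## 5 Conclusion

For offline nonpreemptive batching, the worst-case throughput loss from resource fairness comes either from one blocking request or from a workload on which no fair schedule beats static batching. The first effect governs $\gamma\ge\gamma^*$ and gives a simple calibration rule. For $0.54\le\theta\le1$, a fraction $\theta$ of the unconstrained throughput is achievable on every workload and batch size if and only if $\gamma\ge2-1/\theta$. The second effect governs smaller budgets, where the worst-case gain over static batching vanishes faster than exponentially in $1/\gamma$.

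**Discussion: scope and open cases.** These are worst-case statements. The instances of Theorem 4 need large batches, and they are consistent with the gains that Yao and Zhou report for small budgets on sampled workloads. The exact price for $\gamma<1/9$ remains open, as does the exact curve for each fixed $B$. Our upper bounds also rely on reordering a known backlog, so they do not cover release times or unknown lengths.
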